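# Pairwise Comparisons without Transitivity, Rank or Link: Efficient Inference from Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that allow intransitive comparisons have so far paid for their flexibility. Their error bounds exceed those for the Bradley–Terry (BT) model, their guarantees for individual winning probabilities need dense data and a known rank and link, and they lack frequentist confidence intervals. We show that these costs can be avoided. Suppose that each of $n$ players has a latent skill vector and that winning probabilities are a smooth function of the two players' skills. The skills, their dimension and the function are all unknown. Under regularity conditions, we construct a polynomial-time estimator of each winning probability that is asymptotically normal. Its variance is the Cramér–Rao bound of an oracle who knows the function and the skills of the other $n-2$ players. The number $d$ of games per player may diverge arbitrarily slowly. The estimator comes with asymptotically exact confidence intervals, and its largest error over all pairs is $O(\sqrt{\log n/d})$. When the BT model holds, it is asymptotically as accurate as the BT maximum likelihood estimator. Lower bounds show that neither the variance nor the exponent in the smoothness requirement can be improved.

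## 1 Introduction

The statistical theory of pairwise comparisons is most complete for the Bradley–Terry model (Bradley and Terry, 1952). Its maximum likelihood estimator is asymptotically normal (Simons and Yao, 1999). It has optimal entrywise error on sparse comparison graphs (Chen, Fan, Ma and Wang, 2019), where it also supports efficient confidence intervals (Gao et al., 2023). Recent work treats general graphs (Han et al., 2026; Yang and Ma, 2026). All these results describe a player by one number and impose stochastic transitivity.

Games with several skills or styles need not be transitive. Chen and Joachims (2016) and Spearing et al. (2023) proposed models for such games. Lee and Chen (2026) supplied a minimax theory, assuming that the skew-symmetric matrix of logits has nuclear norm at most $C_nn$. With about $d$ games per player, their mean squared error is of order $C_n/\sqrt d$, whereas the BT rate is $1/d$.

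Lee and Chen also bound the error of individual probabilities by $n^{1/2}d^{-3/4}$. That bound requires an exact known rank, a known link and $d\gtrsim n^{2/3}\log n$. They ask for weaker conditions, sharper rates and asymptotic normality. On tennis data they also observe some loss of efficiency relative to the BT model.

These issues lead to one question: how much accuracy must be given up when the form of the game is not known? We show that, for regular games, none is lost to first order. Our model assumes neither transitivity, nor low rank, nor a link function, and the number of skills is unknown. A single polynomial-time procedure has the following properties.

1. Each estimated probability is asymptotically normal, with the variance available to an oracle who knows everything except the skills of the two players concerned. This variance is estimated consistently.
2. The largest entrywise error is $O(\sqrt{\log n/d})$. In particular, all probabilities are estimated consistently as soon as $d/\log n\to\infty$.
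3. The average standardized squared error is $(2q+o_P(1))/d$, where $q$ is the number of skills. It does not depend on the rank of the logit matrix or on how intransitive the game is.

The construction uses a rough pilot estimate only to choose linear statistics of a player's results, which we call ratings. Errors in the pilot then distort the rating scale, but they distort it in the same way for all players. We can therefore learn how ratings translate into probabilities from other players, and the pilot error drops out.

Section 2 introduces the model and relates it to earlier work. Section 3 states the results, Section 4 defines the estimator, Section 5 gives examples and Section 6 discusses limitations. The proofs are in Appendix A.

## 2 Latent Skill Model for Pairwise Comparisons

### 2.1 Setting and Proposed Model

Players $i$ and $j$ meet $n_{ij}=n_{ji}$ times, with $n_{ii}=0$, and $i$ wins $y_{ij}=n_{ij}-y_{ji}$ of these games. Given the counts, the variables $y_{ij}\sim\mathrm{Binomial}(n_{ij},\pi_{ij})$, $i<j$, are independent. We assume that

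$$
\pi_{ij}=W(x_i,x_j),\qquad E\,n_{ij}=\frac dn\,H(x_i,x_j)\qquad(i\ne j).\tag{1}
$$

The skills $x_1,\dots,x_n$ are fixed points of a set $\mathcal X\subset\mathbb R^q$. The function $W$ satisfies $W(x,y)+W(y,x)=1$. The symmetric function $H$ lets the schedule depend on skill.

None of $q$, $\mathcal X$, $W$, $H$ and the skills is known. We treat $d$ as known. Only its order matters, because a constant factor can be absorbed into $H$.

Our benchmark is an oracle who knows $W$ and all skills other than $x_i$ and $x_j$. Let $\nabla_1$ and $\nabla_2$ denote gradients in the two arguments, and put $\ell=\nabla_1W/\{W(1-W)\}$. Given the schedule, the normalized score for $x_i$ and the corresponding information are

$$
U_i=\frac1d\sum_{l=1}^n\ell(x_i,x_l)(y_{il}-n_{il}\pi_{il}),\qquad
\mathcal I(x)=\frac1n\sum_{l=1}^nH(x,x_l)\,\ell(x,x_l)\nabla_1W(x,x_l)^\top .
$$

To first order, the oracle's maximum likelihood estimator of $\pi_{ij}$ has error $\Lambda_{ij}$ and variance $v_{ij}/d$, where

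$$
\begin{aligned}
\Lambda_{ij}&=\nabla_1W^\top\mathcal I(x_i)^{-1}U_i+\nabla_2W^\top\mathcal I(x_j)^{-1}U_j,\\
v_{ij}&=\nabla_1W^\top\mathcal I(x_i)^{-1}\nabla_1W+\nabla_2W^\top\mathcal I(x_j)^{-1}\nabla_2W .
\end{aligned}\tag{2}
$$

The gradients in (2) are evaluated at $(x_i,x_j)$.

### 2.2 Comparison with Related Work

Entrywise inference is available for several low-rank models with a known link. These include linear matrix completion (Chen, Fan, Ma and Yan, 2019; Xia and Yuan, 2021), random dot product graphs (Xie and Xu, 2023) and low-rank arrays of BT scores (Li et al., 2026). Oliveira et al. (2018) allow an unknown link in a transitive model.

For an unknown function of latent variables, the literature has concentrated on rates. Gao et al. (2015) and Xu (2018) study average error in graphon estimation. The closest work is Feng (2023), who obtains uniform rates in nonlinear factor models by local principal components. To our knowledge, oracle-efficient entrywise inference with an unknown function and an unknown latent dimension has not been established before.

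Several of our tools have earlier sources.

- Estimating an efficient score on a separate sample comes from the theory of adaptive estimation (Bickel, 1982).
- Regressing responses on estimated abilities is used in nonparametric item response theory (Ramsay, 1991; Douglas, 1997).
- Local polynomial regression on an unknown manifold was studied by Bickel and Li (2007).
- Our pilot uses the norm constraint of Cai and Zhou (2013). We analyze it with Grothendieck's inequality, as in Guédon and Vershynin (2016).

Neither our assumptions nor those of Lee and Chen (2026) imply the other. Some structure beyond their nuclear norm bound is unavoidable for our purpose. Changing the logit of one pair by a constant changes the nuclear norm by only a constant, and that pair is unobserved with probability $1-O(d/n)$.

## 3 Theoretical Results

Fix integers $q\ge1$, $s\ge2$ and $T\ge1$, and constants $C_0>1$ and $\epsilon>0$. Everything else may change with $n$, so the conclusions are uniform over all models satisfying the assumptions. Constants implied by $\lesssim$ and $\asymp$ depend only on these five numbers. We write $|\cdot|$ for the Euclidean norm and $\mathbb B(x,r)$ for a Euclidean ball.

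**Assumption 1.** The set $\mathcal X$ lies in $\mathbb B(0,C_0)$. The functions $W$ and $H$ and their partial derivatives up to order $s$ are continuous and bounded by $C_0$ on $\mathbb R^{2q}$. Both functions are at least $1/C_0$ on $\mathcal X\times\mathcal X$. For all $x,x'\in\mathcal X$ and $u\in\mathbb R^q$,

$$
\sup_{y\in\mathcal X}|W(x,y)-W(x',y)|\ge\frac{|x-x'|}{C_0},\qquad
\sup_{y\in\mathcal X}|u^\top\nabla_1W(x,y)|\ge\frac{|u|}{C_0}.
$$

**Assumption 2.** For all $x\in\mathcal X$ and $n^{-1/(2q)}\le r\le1$, the fraction of players whose skill is in $\mathbb B(x,r)$ lies between $r^q/C_0$ and $C_0r^q$.

**Assumption 3.** The counts $n_{ij}$, $i<j$, are independent, take values in $\{0,\dots,T\}$ and satisfy (1). Moreover, $d\to\infty$ and $d^{q/s}\le n^{1-\epsilon}$.

The two inequalities in Assumption 1 are the usual conditions of identifiability and nonsingular information. Assumption 2 says that the players fill out $\mathcal X$. It holds with probability tending to one for independent draws from a density that is bounded above and below on a finite union of convex bodies.

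Assumption 3 allows $T=1$ and sets no lower limit on how fast $d$ grows. Since $d\lesssim n$, its last condition holds for every density of data when $s>q$ and $\epsilon$ is small.

Let $\hat\pi_{ij}$ and $\hat v_{ij}$ be the outputs of Algorithm 1 in Section 4, whose only inputs are the data, $d$ and $s$.

**Theorem 1.** *Under Assumptions 1–3, there are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ such that*

$$
\max_{i<j}E\big[(\hat\pi_{ij}-\pi_{ij}-\Lambda_{ij})^2\,1_{\mathcal E_n}\big]\lesssim\frac1{d\log d}.\tag{3}
$$

*For any sequence of pairs with $\liminf v_{ij}>0$, we have $\hat v_{ij}/v_{ij}\to1$ in probability, and*

$$
\sqrt{d/\hat v_{ij}}\;(\hat\pi_{ij}-\pi_{ij})\longrightarrow N(0,1)\quad\text{in distribution}.
$$

By (3), the estimator has the same first-order error as the oracle. The interval $\hat\pi_{ij}\pm z_{\alpha/2}(\hat v_{ij}/d)^{1/2}$ has limiting coverage $1-\alpha$. The next result concerns the whole matrix.

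**Theorem 2.** *Under Assumptions 1–3, with probability tending to one,*

$$
\max_{i\ne j}|\hat\pi_{ij}-\pi_{ij}|\lesssim\sqrt{\frac{\log n}{d}}.\tag{4}
$$

*Furthermore,*

$$
\frac d{n^2}\sum_{i\ne j}H(x_i,x_j)\,\frac{(\hat\pi_{ij}-\pi_{ij})^2}{\pi_{ij}(1-\pi_{ij})}\longrightarrow2q\quad\text{in probability}.\tag{5}
$$

The rate in (4) is the one known for the BT model. The following theorem shows that the variance in Theorem 1 is optimal, and that the exponent $q/s$ in Assumption 3 cannot be reduced.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $H\equiv1$. Let the counts be independent $\mathrm{Binomial}(T,d/(nT))$ variables, with $d\to\infty$.*

*(a) Suppose that $\liminf v_{ij}>0$ and that $\mathcal X$ contains $\mathbb B(x_i,r_n)$ and $\mathbb B(x_j,r_n)$, where $r_n\to0$ and $r_n\sqrt d\to\infty$. Let $\tilde\pi$ be any estimator, possibly using $W$ and the other $n-2$ skills. Then for every $t>0$,*

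$$
\liminf_{n\to\infty}\ \sup_{x,x'}\ P_{x,x'}\Big(\sqrt{d/v_{ij}}\,|\tilde\pi-W(x,x')|>t\Big)\ge P\big(|N(0,1)|>t\big).
$$

*The supremum is over skills $x\in\mathbb B(x_i,r_n)$ and $x'\in\mathbb B(x_j,r_n)$ for the two players.*

*(b) Suppose that the skills form a regular grid in a cube, that $|x_i-x_j|$ is bounded away from zero, and that $d^{q/s}/n\to\infty$. Then there are functions $W'$ satisfying Assumption 1 with constant $2C_0$ such that $\sqrt d\,|W'(x_i,x_j)-W(x_i,x_j)|\to\infty$, while the laws of the data under $W$ and $W'$ are within total variation distance $1/4$.*

**Remark 1.** The procedure finds $q$ before it uses $s$ (Lemma 4). One may therefore set $s$ equal to the estimated dimension plus one. For games with $q+1$ derivatives, Theorems 1 and 2 then hold for all $1\ll d\lesssim n$, with no input describing the game.

**Remark 2.** Lee and Chen (2026) rank the members of a set of players by their average winning probability within that set. By (4), the top $k$ are recovered whenever the $k$th and $(k+1)$th averages differ by at least $C\sqrt{\log n/d}$, for a large enough constant $C$. This holds simultaneously for all sets and all $k$.

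## 4 Computation

The estimator uses the quantities

$$
L=\log d,\qquad h=1/L,\qquad K=\lceil e^{\sqrt L}\rceil,\qquad N=\lfloor nh\rfloor,\qquad b=h\,d^{-1/(2s)}.
$$

Choose at random three disjoint groups $P$, $A$ and $B$ of $N$ players each. Let $O$ contain the remaining players, who form a fraction $1-O(h)$ of the total. Group $P$ supplies the pilot, and groups $A$ and $B$ are used for calibration. We first estimate $\pi_{ij}$ for $i,j\in O$.

On $\mathbb R^O$ we use the inner product $\langle u,v\rangle=|O|^{-1}\sum_lu(l)v(l)$ and its norm $\|\cdot\|$. The same notation applies to vector-valued functions on $O$.

### 4.1 Pilot estimate

Let $\|X\|_{\rm fac}=\min_{X=UV^\top}\|U\|_{2\to\infty}\|V\|_{2\to\infty}$, where $\|\cdot\|_{2\to\infty}$ is the largest Euclidean row norm. Solve the convex program

$$
\min_X\sum_{k\in P}\sum_{l\in O}(n_{kl}X_{kl}^2-2y_{kl}X_{kl})\quad\text{subject to }X\in[0,1]^{P\times O},\ \|X\|_{\rm fac}\le d^{1/10}.\tag{6}
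$$

Draw $K$ *landmarks* independently and uniformly from $P$. Let $m_1,\dots,m_K\in[0,1]^O$ be their rows in the solution.

### 4.2 Local rating scales

Each landmark $a$ defines a rating scale. Put $\mathcal N_a=\{a':\|m_{a'}-m_a\|\le h\}$, and consider the operator

$$
u\mapsto\frac1{|\mathcal N_a|}\sum_{a'\in\mathcal N_a}\langle m_{a'}-m_a,u\rangle\,(m_{a'}-m_a).
$$

Let $q_a$ be the number of its eigenvalues that exceed $h^3$. Let $t_a(l)\in\mathbb R^{q_a}$ collect the $l$th coordinates of the corresponding orthonormal eigenvectors. The *rating* of a player $k\notin P$ on scale $a$ is

$$
S_k^a=\frac1d\sum_{l\in O}\omega_a(l)\{y_{kl}-n_{kl}m_a(l)\},\qquad
\omega_a(l)=\frac{t_a(l)}{\max\{h,\ m_a(l)(1-m_a(l))\}}.\tag{7}
$$

The player's own scale is

$$
a(k)\in\arg\min_a\sum_{l\in O}\{n_{kl}m_a(l)^2-2y_{kl}m_a(l)\}.\tag{8}
$$

### 4.3 Calibration

Let $A_a=\{k\in A:a(k)\in\mathcal N_a\}$, and define $B_a$ in the same way. To avoid extrapolation, we first locate the ratings that are well represented.

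Call $k\in A_a$ *central* if $|S_k^a|\le h^2$ and at least $hNb^{q_a}$ members of $A_a$ have a rating on scale $a$ within $b/10$ of $S_k^a$. Let $\mathcal U_a$ be the union of the closed balls of radius $b/10$ around the central ratings. For $i\in O$, let $\hat S_i$ be a point of $\mathcal U_{a(i)}$ nearest to $S_i^{a(i)}$.

For scales $a,a'$ and a point $z\in\mathcal U_a\times\mathcal U_{a'}$, put $Z_{kl}=\{(S_k^a,S_l^{a'})-z\}/b$ and $\kappa(Z)=(1-|Z|^2)_+$. Let $\hat Q_z$ minimize

$$
\sum_{k\in A_a}\sum_{l\in B_{a'}}\kappa(Z_{kl})\{n_{kl}Q(Z_{kl})^2-2y_{kl}Q(Z_{kl})\}\tag{9}
$$

over polynomials $Q$ of degree at most $s-1$. This is a local polynomial regression of outcomes on ratings.

For $i<j$ in $O$, take $a=a(i)$, $a'=a(j)$ and $z=(\hat S_i,\hat S_j)$. Write $\nabla\hat Q_z(0)/b=(\beta_1,\beta_2)$, and set

$$
\hat\pi_{ij}=\hat Q_z(0),\qquad \hat v_{ij}=\beta_1^\top\Sigma_i^{a}\beta_1+\beta_2^\top\Sigma_j^{a'}\beta_2,\tag{10}
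$$

where

$$
\Sigma_i^a=\frac1d\sum_{l\in O}n_{il}\,m_a(l)\{1-m_a(l)\}\,\omega_a(l)\omega_a(l)^\top .
$$

### 4.4 Estimation procedure

**Algorithm 1.** *Input:* the counts, the outcomes, $d$ and $s$.

1. Draw nine disjoint groups of $N$ players at random, and arrange them into three triples $(P,A,B)$.
2. For each triple, compute the pilot (6), the ratings (7) and the scales (8).
3. For each pair $i<j$, take the first triple that contains neither player and compute (9) and (10). Set $\hat\pi_{ji}=1-\hat\pi_{ij}$.

*Output:* all $\hat\pi_{ij}$ and $\hat v_{ij}$.

If a step is undefined, the algorithm returns $\hat\pi_{ij}=1/2$ and $\hat v_{ij}=1$. It solves three semidefinite programs, $3K$ eigenvalue problems and at most $n^2$ least squares problems. For fixed $s$, its running time is polynomial in $n$.

## 5 Examples

Let $g$ be the logistic function. In each example, $W$ is modified away from $\mathcal X\times\mathcal X$ if necessary, so that it is smooth with bounded derivatives.

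**Transitive games.** The BT model has $q=1$ and $W(x,y)=g(x-y)$. For $H\equiv1$,

$$
v_{ij}=\pi_{ij}^2(1-\pi_{ij})^2\{\mathcal I(x_i)^{-1}+\mathcal I(x_j)^{-1}\},\qquad \mathcal I(x_i)=\frac1n\sum_l\pi_{il}(1-\pi_{il}).
$$

This is the asymptotic variance of the BT maximum likelihood estimator. The same algorithm is also efficient under the Thurstone model, without being told which model holds.

**Low-rank logits.** Let $q=2k$ and $W(x,y)=g(x^\top Jy)$, with $J$ nonsingular and skew-symmetric. Assumption 1 holds on any convex body. For skills satisfying Assumption 2 and schedules of the form (1), Theorems 1 and 2 answer the three questions of Lee and Chen (2026). They give entrywise consistency for $d\gg\log n$, the rate $\sqrt{\log n/d}$, and asymptotic normality.

**Strength and style.** Suppose each player has a strength $\theta$ and one of three styles $r$. Let the logit be $\theta-\theta'+c_{rr'}$, where $c$ is skew-symmetric and $c_{12}+c_{23}+c_{31}\ne0$. Taking $\mathcal X$ to be three disjoint intervals gives $q=1$. By (5), this cyclic game has the same limiting standardized error as the BT model.

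**Several skills.** Suppose each game is decided by one of $q$ skills chosen at random, so that $W(x,y)=q^{-1}\sum_rg(x_r-y_r)$. The model is not specified through low-rank logits, but Assumption 1 holds on a cube.

## 6 Discussions

In a large and regular population, knowing the form of the game does not reduce the first-order error of a winning probability. The other players' games determine that form well enough, and the remaining uncertainty concerns the two players' own skills.

The results have three limitations. First, the schedule must be random, with rates that are smooth functions of the skills. Arbitrary pair-specific rates, which Lee and Chen (2026) allow, are not covered. Second, Assumption 2 excludes isolated players who resemble no one else. Third, the tuning constants were chosen to make the proof work, and the relative remainder in (3) decays only logarithmically. We have not studied finite-sample performance.

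## Appendix A. Proof of Theoretical Results

We consider one triple $(P,A,B)$ and take $n$ large. The letters $c$ and $C$ denote positive constants, and "with high probability" means with probability tending to one. Let $\xi_a$ be the skill of landmark $a$, and put $w_x=(W(x,x_l))_{l\in O}$. Define

$$
\rho=K^{-1/(3q)},\qquad \delta=L^2d^{-1/2},\qquad \nu=Nb^q .
$$

For every fixed $c>0$, the definitions and Assumption 3 give

$$
d^{-c}\ll\rho\ll h^3,\qquad \delta\ll b\ll h^3,\qquad \nu^2/n\ge n^{\epsilon/2},\qquad b\gg n^{-1/(2q)}.\tag{11}
$$

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $M$ and with total variance $V$, is at most $C(\sqrt{Vt}+Mt)$ in absolute value with probability at least $1-2e^{-t}$.

### A.1 Preliminary lemmas

Say that a list of players is *spread down to $r_*$* if the fraction of its skills in $\mathbb B(x,r)$ is $\asymp r^q$ for all $x\in\mathcal X$ and $r_*\le r\le1$.

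**Lemma 1.** *With high probability, $P$, $A$, $B$ and $O$ are spread down to $n^{-1/(2q)}$, and the landmarks are spread down to $\rho$. On this event, for $x,x'\in\mathcal X$ and $u\in\mathbb R^q$,*

$$
\|w_x-w_{x'}\|\asymp|x-x'|,\qquad \|u^\top\nabla_1W(x,x_\cdot)\|\asymp|u|,\qquad u^\top\mathcal I(x)u\asymp|u|^2.\tag{12}
$$

*Proof.* Balls cut out at most $(n+1)^{q+1}$ subsets of players. Each ball under consideration contains in expectation $\gtrsim h\sqrt n$ members of each group. Chernoff's bound for sampling without replacement and a union bound prove the claim for the groups.

By the Vapnik–Chervonenkis inequality, the fraction of landmarks in a ball differs from the corresponding fraction of $P$ by $O_P(K^{-1/2})=o_P(\rho^q)$, uniformly over balls.

For (12), the function $y\mapsto W(x,y)-W(x',y)$ has Lipschitz constant $\lesssim|x-x'|$. By Assumption 1, its absolute value is therefore $\gtrsim|x-x'|$ on a ball of constant radius centered in $\mathcal X$. That ball contains a constant fraction of $O$. The same argument applies to $y\mapsto u^\top\nabla_1W(x,y)$. The upper bounds follow from the bounds on the derivatives. ∎

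**Lemma 2.** *Fix a dimension $m$, a degree and a constant $C$. There are $\tau,c>0$ with the following property. Suppose a list of points in the unit ball of $\mathbb R^m$ has at most a fraction $C\tau^m$ of its points in any cube of side $\tau$. Then every polynomial $Q$ of at most that degree, with coefficient vector of norm one, has mean square at least $c$ over the list.*

*Proof.* The zero set of a nonzero polynomial has measure zero. By compactness, the volume of $\{z:|z|\le2,\ |Q(z)|\le t\}$ tends to zero as $t\to0$, uniformly in $Q$. A grid cube of side $\tau$ that contains a listed point with $|Q|\le\tau$ lies in this set for $t=C'\tau$. For small $\tau$, such cubes contain at most half of the points. Take $c=\tau^2/2$. ∎

**Lemma 3.** *With high probability, $\max_a\|m_a-w_{\xi_a}\|\le d^{-c}$.*

*Proof.* Put $R=d^{1/10}$. Let $Z$ be either $(n_{kl}-En_{kl})$ or $(y_{kl}-Ey_{kl})$, indexed by $P\times O$. Bernstein's inequality and a union bound over sign vectors give $\max_{u,v}|u^\top Zv|\lesssim n\sqrt d$ with high probability, where $u$ and $v$ have entries $\pm1$.

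Grothendieck's inequality states that

$$
\Big|\sum_{k,l} Z_{kl}X_{kl}\Big|\le2\|X\|_{\rm fac}\max_{u,v}|u^\top Zv| .
$$

The entrywise square of $X$ has norm at most $\|X\|_{\rm fac}^2$. Hence the objective in (6) is within $CR^2n\sqrt d$ of its expectation on the whole feasible set. Up to an additive constant, that expectation is $(d/n)\sum_{k,l}H(x_k,x_l)(X_{kl}-\pi_{kl})^2$.

Partition $\mathcal X$ into at most $R^2$ sets of diameter $\lesssim R^{-2/q}$, and replace each $x_k$, $k\in P$, by a representative of its set. The resulting probability matrix has at most $R^2$ distinct rows, so it is feasible. Comparison with this matrix shows that the solution has mean squared error

$$
\lesssim R^{-4/q}+R^2L/\sqrt d\le d^{-4c}
$$

for some $c>0$. By Markov's inequality, the probability that some landmark has error above $d^{-c}$ is at most $CKd^{-2c}\to0$. ∎

We now condition on the groups, the landmarks and the games between $P$ and $O$, and assume the conclusions of Lemmas 1 and 3. All other pairs remain independent. Define

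$$
\psi_a(x)=\frac1n\sum_{l\in O}H(x,x_l)\,\omega_a(l)\{W(x,x_l)-m_a(l)\},\qquad e_k^a=S_k^a-\psi_a(x_k).
$$

For $k\in A\cup B$, we have $Ee_k^a=0$ exactly, whatever the error of the pilot. The next lemma shows that $\psi_a$ is a coordinate system near $\xi_a$.

**Lemma 4.** *For every $a$, we have $q_a=q$ and $\max_l|\omega_a(l)|\lesssim L^2$. There is a bounded $q\times q$ matrix $D_a$ with bounded inverse such that, for $x\in\mathcal X\cap\mathbb B(\xi_a,h)$,*

$$
\|\omega_a-D_a\ell(x,x_\cdot)\|\lesssim h,\qquad \psi_a'(x)=D_a\mathcal I(x)+O(h),\tag{13}
$$

*where $\psi_a'$ is the Jacobian. Moreover, $|\psi_a(\xi_a)|\lesssim d^{-c}$.*

*There are constants $r_0,r_1>0$ such that $\psi_a$ is bi-Lipschitz on $\mathbb B(\xi_a,r_0)$, its image there contains $\mathbb B(0,r_1)$, and its inverse has bounded derivatives up to order $s$.*

*Proof.* By (12) and Lemma 3, the set $\mathcal N_a$ contains all landmarks within $ch$ of $\xi_a$ and none beyond $Ch$.

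Let $M$ and $X$ be the matrices with columns $m_{a'}-m_a$ and $\xi_{a'}-\xi_a$, for $a'\in\mathcal N_a$, each divided by $|\mathcal N_a|^{1/2}$. Let $Gu=u^\top\nabla_1W(\xi_a,x_\cdot)$. Taylor's theorem gives $M=GX+E$, where $E$ has operator norm $O(h^2)$.

Apply Lemma 2 to linear polynomials and the points $(\xi_{a'}-\xi_a)/(Ch)$. It shows that $X$ has $q$ singular values of order $h$. By (12), so does $GX$. Thus $M$ has $q$ singular values of order $h$, and the others are $O(h^2)$. The eigenvalues in Section 4.2 are their squares, so $q_a=q$.

Each retained eigenvector has the form $Mv/\sigma$, with $|v|=1$ and $\sigma\asymp h$. Its coordinates are $O(L)$, and it is within $O(h)$ of $G(Xv/\sigma)$. Therefore $\|t_a-D_a\nabla_1W(\xi_a,x_\cdot)\|\lesssim h$ for a bounded matrix $D_a$. Orthonormality gives $D_aG^*GD_a^\top=I+O(h)$, so $D_a^{-1}$ is bounded.

The reciprocal of the denominator in (7) is at most $L$. It is within $L^2d^{-c}$ of $1/\{w_{\xi_a}(1-w_{\xi_a})\}$ in the norm $\|\cdot\|$. This proves the bounds on $\omega_a$, because $\ell$ is Lipschitz on $\mathcal X\times\mathcal X$.

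In particular, $\|\omega_a\|\lesssim1$. By the Cauchy–Schwarz inequality, $\psi_a$ has bounded derivatives up to order $s$, and $|\psi_a(\xi_a)|\lesssim d^{-c}$. Differentiation gives

$$
\psi_a'(x)=\frac1n\sum_{l\in O}\omega_a(l)\big[H\,\nabla_1W+\{W-m_a(l)\}\nabla_1H\big]^\top ,
$$

with the functions evaluated at $(x,x_l)$. Since $\|w_x-m_a\|\lesssim h$ and $|O|/n=1-O(h)$, the second part of (13) follows. The remaining claims follow from the inverse function theorem. ∎

**Lemma 5.** *For $k\notin P$ and $t\ge\log K$, with probability at least $1-Ce^{-t}$,*

$$
|\xi_{a(k)}-x_k|\lesssim\sqrt{t/d}+\rho,\qquad \max_a|e_k^a|\lesssim\sqrt{t/d}+L^2t/d .
$$

*Proof.* Put $u=m_a-w_{x_k}$. Up to a term that does not depend on $a$, the objective in (8) is

$$
V_a=\sum_{l\in O}\{n_{kl}u(l)^2-2(y_{kl}-n_{kl}\pi_{kl})u(l)\}.
$$

Its terms are bounded, and its variance is $\lesssim EV_a$. Also, $EV_a$ is of order $d\|u\|^2$, up to an additive $O(1)$ that accounts for the missing term $l=k$.

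Bernstein's inequality at level $2t$ and a union bound give $|V_a-EV_a|\le EV_a/2+Ct$ for all $a$. Compare $a(k)$ with a landmark within $\rho$ of $x_k$, and apply (12) and Lemma 3. This proves the first bound.

The sum $S_k^a$ has variance $\lesssim\|\omega_a\|^2/d$ and terms of size $O(L^2/d)$. Its mean is within $O(L^2/n)$ of $\psi_a(x_k)$. The second bound follows in the same way. ∎

Call $k$ *typical* if $|\xi_{a(k)}-x_k|\le h^3$ and $\max_a|e_k^a|\le\delta$. Lemma 5 with $t=2L^2$ shows that

$$
P(k\text{ is not typical})\le e^{-L^2}.\tag{14}
$$

This is smaller than any fixed power of $1/d$. By Markov's inequality, with high probability

$$
\text{at most }\nu/d\text{ members of }A\cup B\text{ are not typical}.\tag{15}
$$

### A.2 Accuracy of the calibration

Define the nonrandom set

$$
\mathcal V_a=\big\{u:\ |u|\le2h^2,\ |u-\psi_a(x)|\le b/4\text{ for some }x\in\mathcal X\cap\mathbb B(\xi_a,r_0)\big\}.
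$$

**Lemma 6.** *On the event (15), we have $\mathcal U_a\subset\mathcal V_a$. Moreover, $\mathcal U_a$ contains $\mathbb B(\psi_a(x),b/20)$ for every $x\in\mathcal X\cap\mathbb B(\xi_a,h^3)$.*

*Proof.* A central rating is within $b/10$ of at least $h\nu>\nu/d$ ratings from $A_a$. One of them belongs to a typical player $k$, for whom $|x_k-\xi_a|\lesssim h$. Every point of $\mathcal U_a$ is therefore within $b/5+\delta\le b/4$ of some such $\psi_a(x_k)$. Its norm is at most $h^2+b/10$.

For the second claim, take $c$ small. There are $\gtrsim\nu$ typical members of $A$ with skills in $\mathbb B(x,cb)$. They belong to $A_a$, and their ratings are within $b/40$ of $\psi_a(x)=O(h^3)$. All of them are central. ∎

Let $F(u,v)=W(\psi_a^{-1}(u),\psi_{a'}^{-1}(v))$ be the winning probability expressed on the scales $a$ and $a'$. By Lemma 4, its derivatives up to order $s$ are bounded for $|u|,|v|<r_1$.

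**Lemma 7.** *With high probability, uniformly over $a$, $a'$ and $z\in\mathcal V_a\times\mathcal V_{a'}$,*

$$
|\hat Q_z(0)-F(z)|+|\nabla\hat Q_z(0)-b\nabla F(z)|\lesssim h\,d^{-1/2}.
$$

*Proof.* Fix $a$, $a'$ and $z=(u,v)$, and assume (15). Let $\phi$ be the vector of monomials of degree at most $s-1$. Let $\theta$ contain the Taylor coefficients of $Z\mapsto F(z+bZ)$ at zero. The coefficient vector of $\hat Q_z$ is $\theta+\Gamma^{-1}\Delta$, where

$$
\Gamma=\frac n{d\nu^2}\sum_{k,l}n_{kl}\,(\kappa\phi\phi^\top)(Z_{kl}),\qquad
\Delta=\frac n{d\nu^2}\sum_{k,l}(\kappa\phi)(Z_{kl})\{y_{kl}-n_{kl}\phi(Z_{kl})^\top\theta\}.
$$

The sums run over $A_a\times B_{a'}$. We show that $\Gamma\succeq cI$ and $|\Delta|\lesssim hd^{-1/2}$.

*Step 1: the contributing players.* Define the nonrandom set

$$
A^\circ=\{k\in A:\ x_k\in\mathbb B(\xi_a,r_0),\ |\psi_a(x_k)-u|\le2b\},
$$

and define $B^\circ$ in the same way from $a'$ and $v$. Both sets have $O(\nu)$ members.

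A typical $k\in A_a$ with $|S_k^a-u|\le b$ belongs to $A^\circ$. Conversely, a typical $k\in A^\circ$ has $|x_k-\xi_a|\lesssim h^2$, and so belongs to $A_a$. Apart from $O(\nu^2/d)$ pairs that involve an atypical player, the sums may thus be taken over the typical pairs in $A^\circ\times B^\circ$.

*Step 2: the games between $A$ and $B$.* These games are independent of the ratings. Let $\bar\Gamma$ and $\bar\Delta$ be the conditional means of $\Gamma$ and $\Delta$ given all other games. Before normalization, the sums have bounded terms and variance $\lesssim d\nu^2/n$. By Bernstein's inequality and (11), every entry of $\Gamma-\bar\Gamma$ and $\Delta-\bar\Delta$ is

$$
\lesssim\sqrt{\frac{n\log n}{d\nu^2}}+\frac{n\log n}{d\nu^2}=o(hd^{-1/2}).
$$

Pairs that involve an atypical player contribute $O(1/d)$ to $\bar\Delta$.

*Step 3: the design matrix.* Choose $x$ and $x'$ for $u$ and $v$ as in the definitions of $\mathcal V_a$ and $\mathcal V_{a'}$. For small $c$, there are $\gtrsim\nu^2$ typical pairs with $x_k\in\mathbb B(x,cb)$ and $x_l\in\mathbb B(x',cb)$, and they satisfy $|Z_{kl}|\le1/2$.

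The maps $\psi_a$ and $\psi_{a'}$ are bi-Lipschitz, and $\delta/b\to0$. By Lemma 1, a cube of fixed side $\tau$ therefore contains $\lesssim\tau^{2q}\nu^2$ of these points $Z_{kl}$. Lemma 2 gives $\bar\Gamma\succeq cI$.

*Step 4: the errors in the ratings.* For a typical pair in $A^\circ\times B^\circ$, put $z_{kl}=(\psi_a(x_k),\psi_{a'}(x_l))$ and $e_{kl}=(e_k^a,e_l^{a'})$. Then $\pi_{kl}=F(z_{kl})$, while $\phi(Z_{kl})^\top\theta=F(z_{kl}+e_{kl})+O(b^s)$. Hence

$$
\pi_{kl}-\phi(Z_{kl})^\top\theta=-\nabla F(z_{kl})^\top e_{kl}+O(\delta^2+b^s).
$$

The function $\kappa\phi$ is Lipschitz. Replacing its argument $Z_{kl}$ by $(z_{kl}-z)/b$ changes it by $O(\delta/b)$. It follows that

$$
\bar\Delta=-\frac1{\nu^2}\sum_{\text{typical }(k,l)\in A^\circ\times B^\circ}J_{kl}\,e_{kl}+O\big(\delta^2/b+b^s+1/d\big),\tag{16}
$$

where the matrices $J_{kl}=H(x_k,x_l)\,(\kappa\phi)((z_{kl}-z)/b)\,\nabla F(z_{kl})^\top$ are bounded and nonrandom. The remainder is $O(hd^{-1/2})$, because $b^s=h^sd^{-1/2}$ and $\delta^2/b\le L^5d^{-3/4}$.

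By (15), the part of the main term in (16) that involves $e_k^a$ equals

$$
\frac1\nu\sum_{k\in A^\circ}J_k\,e_k^a\,1\{k\text{ typical}\}+O(1/d),
$$

for bounded nonrandom matrices $J_k$. The summands are independent and of size $O(\delta)$. Since $Ee_k^a=0$, their means are $O(e^{-L^2/2})$, by (14) and the Cauchy–Schwarz inequality. Bernstein's inequality bounds the display by

$$
C\delta\sqrt{\log n/\nu}+O(1/d)=o(hd^{-1/2}).
$$

The part that involves $e_l^{a'}$ is treated in the same way. Thus $|\bar\Delta|\lesssim hd^{-1/2}$.

*Step 5: uniformity.* The concentration bounds in Steps 2 and 4 fail with probability at most $n^{-C}$, for any prescribed constant $C$. Both $\Gamma$ and $\Delta$ are Lipschitz in $z$, with a constant polynomial in $n$. A union bound over the $K^2$ pairs of scales and a net of $\mathcal V_a\times\mathcal V_{a'}$ of polynomial size completes the proof. ∎

Let $\mathcal E$ be the event that (15) and the conclusions of Lemmas 1, 3 and 7 hold. It does not depend on the games within $O$. For $i\in O$, put $\hat x_i=\psi_{a(i)}^{-1}(\hat S_i)$. On $\mathcal E$, Lemmas 6 and 7 give

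$$
|\hat x_i-\xi_{a(i)}|\lesssim h^2,\qquad \hat\pi_{ij}=W(\hat x_i,\hat x_j)+O(hd^{-1/2})\tag{17}
$$

for all $i\ne j$ in $O$. Let $\mathcal E_n$ be the intersection of the events $\mathcal E$ for the three triples.

### A.3 Proof of Theorem 1

*The expansion.* Fix $i\in O$, work on $\mathcal E$, and condition on everything except the games within $O$. Let $U_i^O$ be the part of $U_i$ that comes from opponents in $O$.

If $i$ is typical, Lemma 6 gives $\hat S_i=S_i^a$ for $a=a(i)$. Hence

$$
\hat x_i-x_i=\psi_a'(x_i)^{-1}e_i^a+O(\delta^2).\tag{18}
$$

The scale $a(i)$ is chosen from the same games as the rating, so we control all scales with $|\xi_a-x_i|\le h^3$ at once. For such a scale, put $\tilde\omega(l)=\psi_a'(x_i)^{-1}\omega_a(l)$. Up to $O(L^2/n)$, the difference $\psi_a'(x_i)^{-1}e_i^a-\mathcal I(x_i)^{-1}U_i^O$ equals

$$
\frac1d\sum_{l\in O}\Big[\{\tilde\omega(l)-\mathcal I(x_i)^{-1}\ell(x_i,x_l)\}(y_{il}-n_{il}\pi_{il})+\tilde\omega(l)\{\pi_{il}-m_a(l)\}(n_{il}-En_{il})\Big].
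$$

The first coefficient has norm $O(h)$ by (13). The second has norm $O(L^2h^3)=O(h)$. This is therefore a sum of independent centered terms of size $O(L^2/d)$, with total variance $O(h^2/d)$.

Integrating Bernstein's inequality, the expected maximum of its squared norm over at most $K$ scales is

$$
\lesssim\frac{h^2\log K}d+\frac{L^4\log^2K}{d^2}\lesssim\frac hd .
$$

The event that $i$ is not typical contributes a negligible amount. This follows from (14), because $\hat x_i$ is bounded and $U_i^O$ has bounded fourth moment. Thus

$$
E|\hat x_i-x_i-\mathcal I(x_i)^{-1}U_i^O|^2\lesssim h/d,\qquad E|\hat x_i-x_i|^4\lesssim\delta^4 .
$$

Given only the groups, we also have $E|U_i-U_i^O|^2\lesssim h/d$. Expanding $W$ around $(x_i,x_j)$ in (17) proves (3).

*Normality.* The variable $\sqrt d\,\Lambda_{ij}$ is a sum over pairs of independent centered terms of size $O(d^{-1/2})$. Its variance is $v_{ij}+O(1/n)$. Lyapunov's theorem and (3) give $\sqrt{d/v_{ij}}\,(\hat\pi_{ij}-\pi_{ij})\to N(0,1)$.

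*The variance estimator.* For $|\xi_a-x_i|\le h^3$, (13) gives $E\Sigma_i^a=D_a\mathcal I(x_i)D_a^\top+o(1)$. Each entry of $\Sigma_i^a$ has variance $O(L^8/d)$, and $KL^8/d\to0$. By Chebyshev's inequality,

$$
\Sigma_i^a=D_a\mathcal I(x_i)D_a^\top+o_P(1)
$$

uniformly over these scales. Lemma 7, (13) and (18) give

$$
\beta_1=\{D_a\mathcal I(x_i)\}^{-\top}\nabla_1W(x_i,x_j)+o_P(1)
$$

for $a=a(i)$. The matrix $D_a$ cancels in $\beta_1^\top\Sigma_i^a\beta_1$, which leaves the first term of $v_{ij}$ up to $o_P(1)$. The same argument applies to player $j$. ∎

### A.4 Proof of Theorem 2

Put $\lambda=\sqrt{\log n/d}$, and apply Lemma 5 with $t=3\log n$. With high probability, for all $i\in O$ and $a=a(i)$,

$$
|\xi_a-x_i|\lesssim\lambda+\rho,\qquad |e_i^a|\lesssim\lambda+L^2\lambda^2 .
$$

If $\lambda\ge h^2$, then (17) gives $|\hat x_i-x_i|\lesssim h^2+\lambda+\rho\lesssim\lambda$.

Suppose instead that $\lambda<h^2$, so that $|e_i^a|\lesssim\lambda$. We claim that $\psi_a(x_i)$ is within $C\lambda$ of $\mathcal U_a$.

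- If $|\xi_a-x_i|\le h^3$, then $\psi_a(x_i)\in\mathcal U_a$ by Lemma 6.
- Otherwise, $\rho\ll h^3$ implies $|\xi_a-x_i|\lesssim\lambda$, and $\psi_a(\xi_a)\in\mathcal U_a$ by Lemma 6.

Since $\hat S_i$ is a point of $\mathcal U_a$ nearest to $S_i^a$, we obtain $|\hat S_i-\psi_a(x_i)|\lesssim\lambda$. Thus $|\hat x_i-x_i|\lesssim\lambda$ in this case too, and (17) proves (4).

For (5), put $c_{ij}=H(x_i,x_j)/\{\pi_{ij}(1-\pi_{ij})\}$. By (3) and the Cauchy–Schwarz inequality, we may replace $\hat\pi_{ij}-\pi_{ij}$ by $\Lambda_{ij}$. Since $\nabla_2W(x,y)=-\nabla_1W(y,x)$,

$$
E\Big[\frac d{n^2}\sum_{i\ne j}c_{ij}\Lambda_{ij}^2\Big]=\frac2n\sum_i\operatorname{tr}\{\mathcal I(x_i)^{-1}\mathcal I(x_i)\}+o(1)=2q+o(1).
$$

The variables $\sqrt d\,\Lambda_{ij}$ have bounded fourth moments. For disjoint $\{i,j\}$ and $\{i',j'\}$, the two variables share the games of only four pairs. Deleting those terms makes them independent and changes each by $o(1)$ in fourth mean. Hence $\operatorname{Cov}(d\Lambda_{ij}^2,d\Lambda_{i'j'}^2)\to0$ uniformly, and Chebyshev's inequality proves (5). ∎

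### A.5 Proof of Theorem 3

(a) It suffices to consider subsequences along which $\mathcal I(x_i)$, $\mathcal I(x_j)$ and $\nabla W(x_i,x_j)$ converge. Let $\mathcal J$ be the block-diagonal matrix formed from the first two limits, and let $\dot W$ be the third.

Replace $(x_i,x_j)$ by $(x_i,x_j)+\theta/\sqrt d$ for a fixed $\theta\in\mathbb R^{2q}$. The law of the counts does not change, and $O_P(d)$ games are affected. Their probabilities are twice differentiable in $\theta$ and bounded away from zero and one. Taylor expansion shows that the log-likelihood ratio is

$$
\theta^\top\sqrt d\,(U_i,U_j)-\tfrac12\theta^\top\mathcal J\theta+o_P(1),
$$

where $\sqrt d\,(U_i,U_j)\to N(0,\mathcal J)$ by Lyapunov's theorem. The target changes by $\{\dot W^\top\theta+o(1)\}/\sqrt d$.

The local asymptotic minimax theorem applies to experiments with such an expansion (van der Vaart and Wellner, 1996, Theorem 3.11.5). It states that, for a nonnegative loss with closed, convex and symmetric sublevel sets, the limiting local maximum risk of any estimator is at least the expected loss of a $N(0,\dot W^\top\mathcal J^{-1}\dot W)$ variable. This variance is $\lim v_{ij}$. Take the loss $1\{|\cdot|>t'(\lim v_{ij})^{1/2}\}$ and let $t'\downarrow t$.

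(b) Let $\beta$ be a smooth function supported in the unit ball of $\mathbb R^{2q}$, with $\beta(0)=1$. Put $r=(nd)^{-1/(2s+2q)}$ and

$$
W'(x,y)=W(x,y)+\tau r^s\Big\{\beta\Big(\frac{x-x_i}r,\frac{y-x_j}r\Big)-\beta\Big(\frac{y-x_i}r,\frac{x-x_j}r\Big)\Big\}.
$$

The perturbation is antisymmetric, and its derivatives up to order $s$ are $O(\tau)$. For a small constant $\tau$, Assumption 1 holds with constant $2C_0$.

Since $d\lesssim n$, we have $nr^q\gtrsim1$. The perturbation therefore affects $O((nr^q)^2)$ pairs of grid points. The Kullback–Leibler divergence between the two laws is

$$
\lesssim(nr^q)^2\,(d/n)\,\tau^2r^{2s}=\tau^2 .
$$

For small $\tau$, Pinsker's inequality bounds the total variation distance by $1/4$. Finally,

$$
d\,|W'(x_i,x_j)-W(x_i,x_j)|^2=\tau^2dr^{2s}=\tau^2(d^{q/s}/n)^{s/(s+q)}\longrightarrow\infty .\qquad∎
$$
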